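# A Sharp $\sqrt n$ Bound for Halving the Residual in a Smoothing Newton Algorithm for Search Theory

Claude

*Autonomous unpublished manuscript*

Zhang's smoothing Newton algorithm for the search problem with $n$ boxes converges globally and superlinearly, but no bound on its number of iterations seems to be known. We prove that it halves its residual every $O(\sqrt n)$ iterations, provided that the coefficients and the starting point lie in fixed ranges, the starting allocation is at least as large as the budget, the starting multiplier does not exceed any marginal return, and the initial smoothing parameter is at most a small constant times $n^{-1/2}$. The order $\sqrt n$ is optimal. On an explicit example, started from the vector of ones, the algorithm spends $\Omega(\sqrt n)$ iterations at a constant distance from the solution while the residual falls by a bounded factor. This also happens with the published parameter values.

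## 1. Introduction

The search problem of Koopman [1] is

$$\max\Big\{\sum_{i=1}^n a_i\big(1-\exp(-b_ix_i)\big)\ :\ x\ge0,\ \sum_{i=1}^n x_i=c\Big\},\tag{1}$$

with $a_i,b_i,c>0$. A budget $c$ of search time is divided among $n$ boxes, and box $i$ has weight $a_i$ and detection rate $b_i$. In response to a remark of Patriksson [2], Zhang [3] solved (1) by a smoothing Newton algorithm of the type introduced by Qi, Sun, and Zhou [4], and proved global and superlinear convergence. In the first experiment of [3], the average number of iterations rises from 7 at $n=100$ to 26 at $n=10000$, although the coefficients are drawn from fixed intervals. We ask how fast this number can grow with $n$.

The question concerns the algorithm, since (1) itself can be solved by sorting [5]; see [6] for other methods. Complexity bounds for smoothing methods were obtained by Hotta, Inaba, and Yoshise [7] and by Burke and Xu [8] for linear complementarity problems. Recently, Dai et al. [9] designed a path-following smoothing Newton method for symmetric cone programming that attains the square-root bound of short-step interior-point methods. These results do not cover the algorithm of [3], whose step length is controlled only by an Armijo test on the residual.

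We show that, for the data, starting points, and smoothing parameters of Assumption 2 below, this algorithm halves its residual every $O(\sqrt n)$ iterations. It therefore reaches residual $\varepsilon$ in $O(\sqrt n\ln(n/\varepsilon))$ iterations. Strict complementarity is not assumed. We then show that a single halving can take $\Omega(\sqrt n)$ iterations.

The upper bound counts short steps in aggregate. It starts from a sign argument familiar from the monotone Newton theorem [10, Section 13.3], and it is related in spirit to the curvature estimates of Sonnevend, Stoer, and Zhao [11]. The lower bound rests on a known mechanism: a merit function can force short steps along a narrow curved valley [12, 13]. Here the dimension alone makes the valley narrow, and the algorithm enters it from its standard starting point.

Section 2 describes the algorithm and its basic properties. Section 3 proves the upper bound, Section 4 gives the example, and Section 5 concludes.

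Throughout, $n\ge2$, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. We write $\alpha\lesssim\beta$ if $\alpha\le C\beta$, where $C$ depends only on the constants $K,\delta,\sigma$ introduced below, and $\alpha\asymp\beta$ if $\alpha\lesssim\beta\lesssim\alpha$. The iteration index is omitted when only one iteration is involved.

## 2. Algorithm Description

Let $g_i(x)=a_ib_i\exp(-b_ix)$ be the marginal return of box $i$. For $y=(\mu,s,x)\in\mathbb R^{n+2}$, put

$$v_i=s-g_i(x_i),\qquad r_i=\sqrt{x_i^2+v_i^2+\mu^2},\qquad \Phi_i(y)=x_i+v_i-r_i,$$

$$G(y)=\big(\mu,\ \mathbf 1^Tx-c,\ \Phi_1(y),\dots,\Phi_n(y)\big).$$

Thus $\Phi_i$ is the smoothed Fischer–Burmeister function [14, 15] of $(x_i,v_i)$, and $G(y)=0$ is the Kuhn–Tucker system of (1).

**Algorithm 1** ([3, Algorithm 5]).

*Step 0.* Take $\delta,\sigma,\gamma\in(0,1)$ and $y^0=(\mu_0,s_0,x^0)$ with $\mu_0>0$, $\gamma\mu_0<1$, and $\gamma\|G(y^0)\|\le1$. Put $k=0$.

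*Step 1.* Put $\nu_k=\gamma\mu_0\|G(y^k)\|\min\{1,\|G(y^k)\|\}$.

*Step 2.* Solve $G(y^k)+G'(y^k)\Delta y^k=(\nu_k,0,\dots,0)$.

*Step 3.* Let $\lambda_k$ be the largest $t\in\{1,\delta,\delta^2,\dots\}$ with

$$\|G(y^k+t\Delta y^k)\|\le[1-\sigma(1-\gamma\mu_0)t]\,\|G(y^k)\|.\tag{2}$$

*Step 4.* Put $y^{k+1}=y^k+\lambda_k\Delta y^k$, increase $k$, and return to Step 1.

The steps are well defined [3, Theorem 5]. We allow $\gamma\|G(y^0)\|=1$, which does not affect this and is the choice made in the experiments of [3]. Since $\nu_0\le\mu_0$ and $\nu_k$ is nonincreasing, we have $0<\nu_k\le\mu_{k+1}\le\mu_k$.

**Assumption 2.** For a constant $K\ge1$ and all $i$,

$$\frac1K\le a_i,b_i\le K,\qquad 0\le x_i^0\le K,\qquad \frac1K\le c\le\mathbf 1^Tx^0,$$

$$\frac1K\le s_0\le g_i(x_i^0),\qquad \mu_0\le\frac1{4K^3\sqrt n}.$$

The first test family of [3], with $s_0=1$ and $x^0=\mathbf 1$, meets the conditions on the data and on $(s_0,x^0)$ with $K=20$. The condition on $\mu_0$ is an additional restriction.

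At an iterate, define the positive numbers

$$p_i=1-\frac{x_i}{r_i},\quad q_i=1-\frac{v_i}{r_i},\quad d_i=-g_i'(x_i),\quad D_i=p_i+q_id_i,\quad \theta_i=\frac{q_i}{D_i},\quad \zeta_i=\frac{\mu}{r_iD_i},$$

and let $\Theta=\sum_i\theta_i$. Direct calculation gives

$$r_ip_i=v_i-\Phi_i,\qquad r_iq_i=x_i-\Phi_i,\qquad 2r_i^2p_iq_i=\Phi_i^2+\mu^2.\tag{3}$$

As $D_i\ge p_i$, it follows that

$$\zeta_i^2\le2\theta_i,\qquad \sum_i\zeta_i\le\sqrt{2n\Theta}.\tag{4}$$

The Newton equation reads

$$\Delta x_i=-\frac{\Phi_i}{D_i}-\theta_i\Delta s+\zeta_i\Delta\mu,\qquad \Theta\Delta s=\mathbf 1^Tx-c-\sum_i\frac{\Phi_i}{D_i}+\Delta\mu\sum_i\zeta_i.\tag{5}$$

We call $\bar y=y+\Delta y=(\nu,\bar s,\bar x)$ the *target*. It satisfies $\mathbf 1^T\bar x=c$. Put $\bar v_i=v_i+\Delta s+d_i\Delta x_i$ and $T_i=g_i(x_i)+d_ix_i\le g_i(0)$. Since $\Phi_i=p_ix_i+q_iv_i-\mu^2/r_i$, the first equation of (5) can be written in either of the forms

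$$p_i\bar x_i+q_i\bar v_i=\frac{\mu\nu}{r_i},\qquad \bar x_i=\theta_i(T_i-\bar s)+\zeta_i\nu.\tag{6}$$

The linearization error of box $i$ is

$$e_i(t)=(1-t)\Phi_i(y)-\Phi_i(y+t\Delta y),\qquad 0\le t\le1.$$

To describe it, let

$$P_i=(x_i,v_i,\mu),\quad Q_i=(\Delta x_i,\ \Delta s+d_i\Delta x_i,\ \Delta\mu),\quad u_i=P_i/r_i,\quad \mathbf j=(0,1,0),$$

$$\psi_i(U)=\|U\|-u_i^TU,\qquad E_i(t)=g_i(x_i+t\Delta x_i)-g_i(x_i)+td_i\Delta x_i\ge0.$$

The movement of the target is denoted by $(\dot\nu_k,\dot s_k,\dot x^k)=\bar y^{k+1}-\bar y^k$.

**Lemma 3.** *At every iteration,*

$$e_i(t)=q_iE_i(t)+\psi_i\big(P_i+tQ_i-E_i(t)\mathbf j\big)\ge\max\{q_iE_i(t),\ \psi_i(P_i+tQ_i)\}\ge0.\tag{7}$$

*Moreover, there are numbers $\beta_i^k\ge e_i^k(\lambda_k)/\lambda_k$ such that*

$$\dot x_i^k+\theta_i\dot s_k-\zeta_i\dot\nu_k=\beta_i^k/D_i,\tag{8}$$

*where $\theta_i,\zeta_i,D_i$ are evaluated at $y^{k+1}$.*

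*Proof.* At $y+t\Delta y$, the triple $(x_i,v_i,\mu)$ equals $U=P_i+tQ_i-E_i(t)\mathbf j$, and $\Phi_i$ equals $(U_1+U_2-u_i^TU)-\psi_i(U)$. The linear form in parentheses takes the values $\Phi_i(y)$, $-\Phi_i(y)$, and $q_i$ at $P_i$, $Q_i$, and $\mathbf j$. This gives the equality in (7). The inequality holds because $\psi_i$ is nonnegative and sublinear, with $\psi_i(\mathbf j)=q_i$.

The function $x_i+v_i-r_i$ is concave in $(x_i,v_i,\mu)$ and nondecreasing in $v_i$, and $v_i$ is concave in $y$. Hence $\Phi_i$ is concave and $e_i$ is convex, with $e_i(0)=0$. Therefore

$$\beta_i^k:=e_i^k(\lambda_k)+(1-\lambda_k)(e_i^k)'(\lambda_k)\ge e_i^k(\lambda_k)/\lambda_k.$$

The linearization of $\Phi_i$ at $y^{k+1}$ has value $-\beta_i^k$ at $\bar y^k$ and value $0$ at $\bar y^{k+1}$. Subtracting gives (8). □

**Lemma 4.** *Under Assumption 2, at every iteration and for every $i$,*

$$\Phi_i\le0,\qquad |x_i|,\ |\Delta x_i|,\ \theta_i,\ \zeta_i\lesssim1,\qquad d_i\asymp D_i\asymp1,\qquad 1\lesssim\Theta\lesssim n,$$

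$$|\Delta s|\lesssim\sqrt n\,\|G\|,\qquad |\Delta s|\lesssim\|Q_i\|\lesssim|\Delta s|+\|G\|.\tag{9}$$

*Proof.* Initially $\Phi_i\le v_i\le0$ and $\mathbf 1^Tx\ge c$. The inequalities $\Phi_i\le0$ and $\mathbf 1^Tx\ge c$ persist, by (7) and because $\mathbf 1^T\bar x=c$.

If $x_i>0$, then $\Phi_i\le0$ implies $v_i\le\mu^2/(2x_i)$. By (3), $p_i/q_i\le\max\{1,\mu^2/(2x_i^2)\}$, and also $d_i\le K^3$. Thus $\theta_i\ge\min\{1,2x_i^2/\mu^2\}/(2K^3)$. The squares of the positive $x_i$ sum to at least $c^2/n\ge\mu^2$. Hence $\Theta\ge1/(2K^3)$.

By (4) and (5), $\Delta s\ge-2K^{3/2}\sqrt n\,|\Delta\mu|$. Since $\mu_k$ is nonincreasing, summation gives

$$s_k\ge s_0-2K^{3/2}\sqrt n\,\mu_0\ge\frac1{2K},$$

and also $\bar s\ge0$. If $x_i\ge1$, then $g_i(x_i)=s-v_i\ge1/(4K)$. So $x_i$ is bounded above in terms of $K$. Summing the second equation of (6) gives $\bar s\le K^2+1$.

Choose $X=X(K)>0$ with $g_i(-X)\ge K^2+1$ for all $i$. If $x_i\le-X$, then (6) and $\theta_id_i\le1$ give $\bar x_i\ge\theta_id_ix_i\ge x_i$. If $x_i>-X$, then $d_i\asymp1$, and (6) gives $|\bar x_i|\lesssim1$. By induction, $|x_i|\lesssim1$ at all iterations.

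Consequently $d_i\asymp1$. Since $2-\sqrt2\le p_i+q_i\le4$, also $D_i\asymp1$. The bounds on $\theta_i$, $\zeta_i$, and $\Theta$ follow, and (6) bounds $\Delta x_i$. Finally, (9) follows from (4), (5), and $|\Delta\mu|\le\mu\le\|G\|$. □

## 3. Convergence Analysis

Assumption 2 is in force in this section. We show that short steps require large values of $\beta$, and that the sum of these values is bounded.

Call a step *short* if its length $\lambda$ is at most $\lambda_*$, where $\lambda_*\le\delta/32$ is a sufficiently small constant. For a short step, the trial length $t=\lambda/\delta$ has failed (2). Call box $i$ *critical* at that step if

$$u_i^TQ_i<0\quad\text{and}\quad t\|Q_i\|>r_i/2,$$

and *regular* otherwise. A critical box is near the kink of the Fischer–Burmeister function and is moving towards it.

**Lemma 5.** *At a short step, at least one of the following holds:*

$$\text{(I)}\quad\sum_i\big(|\Phi_i|+e_i(\lambda)\big)\beta_i\gtrsim\|G\|^2,\qquad\qquad\text{(II)}\quad\sum_{i\ \rm critical}\|Q_i\|^2\gtrsim\frac{\|G\|^2}{\lambda}.$$

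*Every critical box satisfies*

$$e_i(t')\ge t'\|Q_i\|/2\qquad\text{for }8\lambda/\delta\le t'\le1.\tag{10}$$

*Proof.* We have $G(y+t\Delta y)=H-(0,0,e(t))$, where $H=(1-t)G+t(\nu,0,\dots,0)$ and $\|H\|\le[1-(1-\gamma\mu_0)t]\|G\|$. Squaring the failed inequality (2) gives

$$\sum_i\big(2|\Phi_i|+e_i(t)\big)e_i(t)\gtrsim\lambda\|G\|^2.\tag{11}$$

Let $i$ be regular. Write $U_\perp$ for the component of $U$ orthogonal to $u_i$, and put $N(U)=\|U\|+u_i^TU$. Then $\psi_i(U)=\|U_\perp\|^2/N(U)$ when $N(U)>0$. By regularity,

$$N(P_i+\lambda Q_i)\asymp N(P_i+tQ_i)\asymp r_i+t\|Q_i\|.$$

Lemma 4 gives $E_i(t)\asymp E_i(\lambda)\asymp t^2(\Delta x_i)^2\lesssim t^2\|Q_i\|$. For small $\lambda_*$, it follows that also $N(P_i+tQ_i-E_i(t)\mathbf j)\asymp r_i+t\|Q_i\|$. Since $\|\mathbf j_\perp\|^2\le2q_i$, (7) yields

$$e_i(t)\lesssim q_iE_i(t)+\frac{t^2\|(Q_i)_\perp\|^2+q_iE_i(t)^2}{r_i+t\|Q_i\|}\lesssim q_iE_i(\lambda)+\psi_i(P_i+\lambda Q_i)\lesssim e_i(\lambda)\le\lambda\beta_i.$$

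Thus (I) holds if the regular boxes contribute at least half of the sum in (11).

For a critical box, $r_i<2t\|Q_i\|$, so $|\Phi_i|+e_i(t)\lesssim\lambda\|Q_i\|$. Thus (II) holds in the other case. Finally, for a critical box,

$$e_i(t')\ge\psi_i(P_i+t'Q_i)\ge t'\|Q_i\|-2r_i\ge(t'-4t)\|Q_i\|,$$

which proves (10). □

An *epoch* is a finite range of iterations $k_0\le k\le k_1$ such that, with $R=\|G(y^{k_0})\|$,

$$\|G(y^{k_1})\|\ge R/2,\qquad\sum_{k_0\le k<k_1}\lambda_k\le1/2.$$

Fix an epoch and put $\tau_k=\prod_{k_0\le j<k}(1-\lambda_j)\in[1/2,1]$. Then

$$\frac{\Delta y^{k+1}}{\tau_{k+1}}-\frac{\Delta y^k}{\tau_k}=\frac{\bar y^{k+1}-\bar y^k}{\tau_{k+1}}.\tag{12}$$

Since $\mathbf 1^T\dot x^k=0$ and $\dot\nu_k\le0$, summing (8) over $i$ gives

$$\sum_i\beta_i^k/D_i=\Theta\dot s_k+|\dot\nu_k|\sum_i\zeta_i.\tag{13}$$

Hence $-\dot s_k\lesssim\sqrt n\,|\dot\nu_k|$. Over the epoch,

$$\sum_k|\dot\nu_k|\le\nu_{k_0}\le R/\sqrt n.\tag{14}$$

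By (12), the decreases of $V_k=\Delta s_k/\tau_k$ therefore total at most $C_0R$, for a constant $C_0\ge1$. The running maximum $\hat V_k=\max_{k_0\le j\le k}V_j$ is nondecreasing and lies within $C_0R$ of $V_k$.

Give iteration $k$ the *level* $L(k)=1$ if $|\hat V_k|\le2C_0R$, and $L(k)=2^j$ if $2^jC_0R<|\hat V_k|\le2^{j+1}C_0R$ with $j\ge1$. The iterations of level 1 form one *run*. For each higher level, the iterations with a given sign of $\hat V_k$ form one run.

Each run is an interval, and the levels are first nonincreasing and then nondecreasing. We have $|\Delta s_k|\lesssim L(k)R$, and $|\Delta s_k|\asymp L(k)R$ if $L(k)>1$. By (9), all levels are $O(\sqrt n)$, so there are $O(\ln n)$ runs.

Call step $k$ *inner* if $k$ and $k+1$ lie in the same run. For a run $I$, let $L_I$ be its level and $\Theta_I$ the largest value of $\Theta$ on it. The total variation of $V_k$ on $I$ is at most its net increase plus $2C_0R$. So (12) and (14) give

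$$\sum_{k\in I\ \rm inner}\big(|\dot s_k|+|\dot\nu_k|\big)\lesssim L_IR.\tag{15}$$

**Lemma 6.** *In every epoch, $\sum_I\Theta_IL_I^2\lesssim n$.*

*Proof.* The run of level 1 contributes $O(n)$. For any other run, choose $k_I\in I$ at which $\Theta=\Theta_I$. At this iterate, (5) gives

$$\Theta_IL_IR\lesssim\sqrt nR+\sum_i\mu^2/r_i.$$

By (4), $\mu^2/r_i\lesssim r_i\theta_i$. For a small constant $c_1>0$, the terms with $r_i\le c_1L_IR$ can thus be absorbed into the left side. Using $\mu\le R$, we obtain

$$\Theta_IL_I^2\lesssim L_I\sqrt n+\sum_{i:\ r_i^{k_I}>c_1L_IR}\frac{L_IR}{r_i^{k_I}}.\tag{16}$$

The terms $L_I\sqrt n$ sum to $O(n)$, and the last sum is $O(n)$ for each single run.

Let $k_*$ be an iteration of lowest level. All iterations between $k_*$ and $k_I$ have level at most $L_I$. By Lemma 4, step $k$ changes $r_i$ by $O(\lambda_kL(k)R)$. Hence

$$|r_i^{k_I}-r_i^{k_*}|\lesssim\vartheta_IL_IR,\qquad\vartheta_I=\sum_{k_0\le k<k_1:\ L(k)\le L_I}\lambda_k\frac{L(k)}{L_I}.$$

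At most two runs share a level, so $\sum_I\vartheta_I\le2$. Apart from $O(1)$ runs, we therefore have $|r_i^{k_I}-r_i^{k_*}|\le c_1L_IR/2$ for all $i$.

For such a run, box $i$ occurs in (16) only if $L_IR<2r_i^{k_*}/c_1$, and its term is at most $2L_IR/r_i^{k_*}$. For each box, these terms are bounded by a geometric series with sum $O(1)$. Summing over the boxes proves the lemma. □

**Lemma 7.** *Let $B\in\mathbb R^n_+$ be the sum of the vectors $\beta^k$ over the inner steps of an epoch. Then $\|B\|\lesssim\sqrt nR$.*

*Proof.* Let $B^I$ be the contribution of run $I$. Divide (8) by $\tau_{k+1}$ and sum over the inner steps of $I$. The terms in $\dot x_i^k$ telescope by (12), and $|\Delta x_i|\lesssim L_IR$ on $I$ by (9). With (15), this gives $\|B^I\|_\infty\lesssim L_IR$. From (4) and (13)–(15),

$$\|B^I\|_1\lesssim\Theta_IL_IR+\sqrt{\Theta_I}\,R\lesssim\Theta_IL_IR.$$

By Lemma 6,

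$$\|B\|^2\le2\sum_I\ \sum_{I':\,L_{I'}\le L_I}\|B^{I'}\|_\infty\|B^I\|_1\lesssim\sum_I\Theta_IL_I^2R^2\lesssim nR^2.\qquad\square$$

**Theorem 8.** *Under Assumption 2, there is a constant $C=C(K,\delta,\sigma)$ such that*

$$\|G(y^{k+\lceil C\sqrt n\rceil})\|\le\tfrac12\|G(y^k)\|\qquad\text{for all }k\ge0.$$

*In particular, for $0<\varepsilon<1$, Algorithm 1 reaches $\|G(y^k)\|\le\varepsilon$ within $O(\sqrt n\ln(n/\varepsilon))$ iterations.*

*Proof.* We show that an epoch has $O(\sqrt n)$ steps. It has $O(1)$ steps that are not short and $O(\ln n)$ steps that are not inner. It remains to count the short inner steps of the two types in Lemma 5.

*Type* (I). The sequence $\Phi_i(y^k)/\tau_k$ is nonpositive and nonincreasing. Thus $|\Phi_i(y^k)|\le Z_i:=2|\Phi_i(y^{k_1})|$ throughout the epoch, and $\|Z\|\le2R$. Also $e_i^k(\lambda_k)\le|\Phi_i(y^{k+1})|\le Z_i$. Every step of type (I) therefore satisfies $Z^T\beta^k\gtrsim R^2$. By Lemma 7, their number is $O(Z^TB/R^2)=O(\sqrt n)$.

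*Type* (II). By (9), these steps have length $\lambda\gtrsim n^{-2}$, so only $O(\ln n)$ different lengths occur. Fix one such length $\lambda$, and put $m=\lceil16/\delta\rceil$. In each run, divide the inner steps of type (II) and length $\lambda$ into consecutive groups of $m$, leaving fewer than $m$ over.

Consider a group with first step $k$ and last step $k'-1$. Since $m\lambda\le1$,

$$t':=1-\tau_{k'}/\tau_k\ge1-(1-\lambda)^m\ge8\lambda/\delta.$$

Put $W=\sum_{k\le j<k'}\beta^j$ and $\omega=\sum_{k\le j<k'}(|\dot s_j|+|\dot\nu_j|)$. The numbers $\alpha_j=\lambda_j\tau_{k'}/\tau_{j+1}$, for $k\le j<k'$, sum to $t'$, and

$$y^{k'}=(1-t')y^k+\sum_j\alpha_j\bar y^j,$$

$$\Phi_i(y^{k'})=(1-t')\Phi_i(y^k)-\sum_j\alpha_j\frac{e_i^j(\lambda_j)}{\lambda_j}\ge(1-t')\Phi_i(y^k)-t'W_i.$$

By the first identity and (8), the coordinates $(\mu,s,x_i)$ of $y^{k'}$ and of $y^k+t'\Delta y^k$ differ by $O(t'(W_i+\omega))$. The function $\Phi_i$ is uniformly Lipschitz in these coordinates when $x_i$ is bounded. Hence $e_i^k(t')\lesssim t'(W_i+\omega)$. By (10),

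$$\|Q_i^k\|\lesssim W_i+\omega\qquad\text{for every box critical at step }k.\tag{17}$$

Suppose first that the run has level $L_I>1$. Then $\|Q_i^k\|\gtrsim L_IR$ by (9). The intervals $[k,k')$ of different groups are disjoint. So, by (15), the term $\omega$ can be absorbed in (17) for all but $O(1)$ groups of the run. Each remaining group satisfies $\|W\|^2\gtrsim R^2/\lambda$ by (II). The vectors $W$ are nonnegative and their sum is at most $B$, so

$$\sum\|W\|^2\le\|B\|^2\lesssim nR^2.$$

All these runs together thus contain $O(\lambda n+\ln n)$ groups.

In the run of level 1, each group satisfies $\|W+\omega\mathbf 1\|^2\gtrsim R^2/\lambda$. The numbers $\omega$ sum to $O(R)$ by (15). These squared norms therefore also sum to $O(nR^2)$, and there are $O(\lambda n)$ groups.

Hence $O(\lambda n+\ln n)$ inner steps of type (II) have length $\lambda$. By the definition of an epoch, there are also at most $1/\lambda$ of them. Summing over the possible powers $\lambda$ of $\delta$ gives a total of order at most

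$$\sum_\lambda\big(\min\{\lambda n,1/\lambda\}+\ln n\big)\lesssim\sqrt n+\ln^2n\lesssim\sqrt n.$$

Now take a maximal epoch starting at any iteration. After one further step, either the residual is below $R/2$ or the step lengths sum to more than $1/2$. In the second case, (2) bounds the residual by $\exp(-\sigma/4)R$. So $\lceil4/\sigma\rceil$ successive epochs halve the residual. The last assertion follows from $\|G(y^0)\|\lesssim n$. □

## 4. A Worst-Case Example

Let $b=1/200$, and take

$$c=\tfrac12,\qquad g_1(x)=\exp(1-x),\qquad g_i(x)=\exp\big(b(1-x)\big)\quad(2\le i\le n).\tag{18}$$

Thus $a_1=\exp(1)$, $b_1=1$, and $a_i=\exp(b)/b$, $b_i=b$ for $i\ge2$. Since $g_1(1/2)>g_2(0)$, the solution is $x^*=(1/2,0,\dots,0)$. We run Algorithm 1 with

$$s_0=1,\qquad x^0=\mathbf 1,\qquad \sigma\le\tfrac12,\qquad \mu_0\le10^{-3},\tag{19}$$

and with any $\delta,\gamma$ allowed by Step 0. This includes the settings of the experiments in [3]. If $\mu_0\le1/(4\cdot202^3\sqrt n)$, then Assumption 2 holds with $K=202$, but this section does not need it.

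By symmetry, boxes $2,\dots,n$ have equal iterates. Initially $v_i=0$, so (7) gives $\Phi_i\le0$ throughout. A full step is accepted whenever it halves the residual.

**Lemma 9.** *Assume (18) and (19). For all sufficiently large $n$, we have $\lambda_0=1$, and there is $k_0\ge1$ such that $\|G(y^{k_0})\|=O(n^{-1/2})$ and $x_1^k\in[0.9,1.1]$ for $k\le k_0$. The constants are absolute.*

*Proof.* We first record three estimates for a full step.

(a) Put $h=|v_1|+\mu$. If $h$, $|s-1|$, and $|\bar s-1|$ are at most $0.01$, then

$$\bar x_1\in[0.9,1.1],\qquad|v_1(\bar y)|\le2(h+|\Delta s|)^2.\tag{20}$$

Indeed, $d_1=g_1(x_1)\in[0.98,1.02]$, $x_1\in[0.98,1.03]$, $r_1p_1\le h^2/(2x_1)$, and $r_1q_1\ge0.97$. By (6),

$$|\Delta x_1|=\frac{|\mu\nu-r_1p_1x_1-r_1q_1(v_1+\Delta s)|}{r_1p_1+r_1q_1d_1}\le1.05(h+|\Delta s|)\le0.04.$$

Then (6) gives $|\bar v_1|\le1.04h^2$, while $E_1(1)\le0.55(\Delta x_1)^2$. Now use $v_1(\bar y)=\bar v_1-E_1(1)$.

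(b) Put $w=p_2/q_2$ and $\kappa=\mu/(r_2q_2)$. By (3), $\kappa\le\sqrt{2w}$. With $\varrho=(\bar x_2^2+\nu^2)^{1/2}$, equation (6) gives

$$v_2(\bar y)\le\bar v_2=-w\bar x_2+\kappa\nu\le(w+1)\varrho.$$

The value of $w$ at $\bar y$ is $(r_2-x_2)(r_2+v_2)/\varrho^2$, evaluated there. It is at most $(w+3)(2w+3)$ if $v_2(\bar y)\ge0$, and at most 2 otherwise. So a full step replaces $w+3$ by at most $2(w+3)^2$. Since $w_0\le1$, after $k$ full steps

$$2(w_k+3)\le8^{2^k}.\tag{21}$$

(c) By (6), $\bar s=T_2+\kappa\nu-(w+d_2)\bar x_2$, where $\bar x_2=(\frac12-\bar x_1)/(n-1)$. Substitution into (6) for box 1 gives

$$\big(\bar x_1-\tfrac12\big)\Big(1+\frac{\theta_1(w+d_2)}{n-1}\Big)=\theta_1(T_1-T_2-\kappa\nu)+\zeta_1\nu-\tfrac12.$$

Whenever $x_1$, $x_2$, and $\kappa\nu$ are bounded, it follows that

$$\bar x_2=O(1/n),\qquad\bar s=T_2+\kappa\nu+O\big((w+1)/n\big).\tag{22}$$

If also $x_2=O(1/n)$ and $\bar x_1\ge0.9$, then $\bar x_2<0\le\bar v_2$ and $E_2(1)=O(n^{-2})$. In that case

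$$|\Phi_2(\bar y)|\le2|\bar x_2|+\nu+2E_2(1)=O(1/n+\nu).\tag{23}$$

We now follow the iteration. Note that $\|G(y^0)\|\ge n-\frac12$, so $\gamma\le2/n$.

At $k=0$, we have $T_2=1+b$ and $0\le\kappa\nu\le10^{-6}$. By (22) and (20), $|\Delta s|\le0.006$ and $|v_1(\bar y^0)|\le10^{-4}$. The residual at $\bar y^0$ is $O(\sqrt n)$, so $\lambda_0=1$. By (7), $|\Phi_2(y^1)|\ge\exp(b)-1-b+O(1/n)$. Hence $\|G(y^1)\|$ has exact order $\sqrt n$, and $\nu_1=O(n^{-1/2})$.

At $k=1$, (21) and (22) give $\bar s=\exp(b)+O(n^{-1/2})$, so $h_1+|\Delta s|\le0.002$. By (20) and (23), $\|G(\bar y^1)\|=O(1)$. Thus $\lambda_1=1$, and $\nu_k=O(1/n)$ for $k\ge2$.

Put $\eta_k=\frac14\cdot8^{-2^k}$, so that $\eta_{k+1}=4\eta_k^2$. Let $J$ be the first index with $\eta_J\le n^{-1/2}$; for large $n$, $J\ge3$. By (20), $h_2\le\eta_2+O(n^{-1/2})$.

Suppose that $2\le k<J$, that all earlier steps were full, and that $h_k\le0.01$. By (21), $w_k\le\sqrt n$. By (22), both $s_k$ and $\bar s_k$ equal $\exp(b)+O(n^{-1/2})$. So (20) gives, with an absolute constant $C_1$,

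$$h(\bar y^k)\le2(h_k+C_1n^{-1/2})^2+C_1/n.$$

Take $C_1$ large enough to cover the estimate for $h_2$. For large $n$, induction gives $h_k\le\eta_k+C_1n^{-1/2}\le0.01$ for $2\le k\le J$, as long as the steps are full.

We have $|\Phi_1|\le2h$. Conversely, $\Phi_1\le v_1\le\mu^2/(2x_1)$ implies $h\le2\|G\|$. With (23), these estimates yield

$$\|G(\bar y^k)\|\le2h(\bar y^k)+O(n^{-1/2})\le0.16\|G(y^k)\|+O(n^{-1/2}).$$

If a full step is first rejected at some $k<J$, then $\|G(\bar y^k)\|>\frac12\|G(y^k)\|$. Hence $\|G(y^k)\|=O(n^{-1/2})$, and we take $k_0=k$. Otherwise, the first of these inequalities at $k=J-1$ shows that $k_0=J$ works. □

**Theorem 10.** *Assume (18) and (19). There are positive constants $C,c_0,n_0$, depending only on $\sigma$, with the following property. For $n\ge n_0$, there is an index $k_0$ such that $\|G(y^{k_0})\|\le C/\sqrt n$, whereas*

$$\|G(y^k)\|\ge\frac1{4\sqrt n}\quad\text{and}\quad x_1^k-x_1^*\ge\frac14\qquad\text{for all }k\le k_0+c_0\sqrt n.$$

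*Consequently, $\sqrt n$ cannot be replaced by $o(\sqrt n)$ in the halving bound of Theorem 8.*

*Proof.* Take $k_0$ from Lemma 9. For $k\ge1$ we have $\mathbf 1^Tx^k=1/2$. Whenever $x_1^k\ge3/4$, it follows that $\Phi_2\le x_2\le-1/(4(n-1))$, and so $\|G(y^k)\|\ge1/(4\sqrt n)$. This bound also holds at $k=0$.

Let $k_1>k_0$ be the first index with $x_1^{k_1}\notin[3/4,5/4]$. If there is none, the displayed bounds hold for all $k$. Between $k_0$ and $k_1-1$ the residual falls by a bounded factor. Hence (2) gives $\sum_{k_0\le k<k_1}\lambda_k=O(1)$, and

$$\sum_{k_0\le k<k_1}e_1^k(\lambda_k)=\Phi_1(y^{k_0})-\Phi_1(y^{k_1})-\sum_{k_0\le k<k_1}\lambda_k\Phi_1(y^k)=O(n^{-1/2}).$$

For these $k$, the inequality $v_1\le\mu^2/(2x_1)$ gives $q_1\ge1/2$. Put $\xi_k=x_1^{k+1}-x_1^k$. By (7),

$$e_1^k(\lambda_k)\ge\tfrac12g_1(x_1^k)\big(\exp(-\xi_k)-1+\xi_k\big)\ge c_2\min\{1,\xi_k^2\}$$

with an absolute constant $c_2>0$. For large $n$, it follows that $\sum\xi_k^2=O(n^{-1/2})$. On the other hand, $\sum|\xi_k|\ge0.15$. By the Cauchy–Schwarz inequality, $k_1-k_0>c_0\sqrt n$ for a suitable $c_0$.

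During these iterations the residual is halved at most $\log_2(4C)$ times. Since the example satisfies Assumption 2 for small $\mu_0$, the last assertion follows. □

## 5. Conclusions

Under Assumption 2, with $K\ge202$ and $\sigma\le1/2$ fixed, the worst-case number of iterations that Algorithm 1 needs to halve its residual is of exact order $\sqrt n$. The upper bound has the form known for short-step interior-point methods, although the algorithm maintains no neighbourhood of a path. The lower bound shows that the slow growth observed on random data in [3] does not extend to all data in fixed ranges, even with the same starting point and parameters.

We have not proved the upper bound for arbitrary starting points or for $\mu_0$ independent of $n$. Nor do we claim that the factor $\ln(n/\varepsilon)$ in the total iteration count is necessary.
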